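# Optimal Rates for Stochastic Accelerated Proximal Gradient under Interpolation, With or Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F=\mathbb Ef_\xi+g$, where the losses $f_\xi$ are convex, $L$-smooth and interpolating. We ask only that a batch of $b$ samples respects each fixed affine lower bound of the objective up to a relative error $\delta$, with probability $1-\delta$. Under quadratic growth, every fixed $\delta<1$ gives linear convergence with no additive term, at $O(b+\sqrt{bL/\mu})$ gradient evaluations per constant factor. Without any growth assumption, if batches of size $\nu\,\mathrm{poly}(1/\delta)$ have error $\delta$, then $N$ gradient evaluations give expected gap $O(\nu LR^2/N^2)$, where $R$ is the initial distance to the solutions. Only $\nu\,\mathrm{polylog}(N/\nu)$ samples are drawn. Both gradient counts are optimal up to constants among linear-span methods. We also show that the error condition is necessary for Nesterov's method to contract on a fixed batch.

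**2020 Mathematics Subject Classification:** Primary 90C15, 90C25; Secondary 65K05, 68Q25. **Keywords:** interpolation, acceleration, relative error, Moreau envelope.

## 1 Introduction

Does Nesterov's acceleration survive sampling when all samples agree at the solution? The draft [1] studies this question for the stochastic Nesterov accelerated proximal gradient method (SNAG). It measures the gradient error by

$$
\epsilon=\frac{\mathbb E\big[\|\nabla f(x)-\tilde\nabla f(x)\|\,\|z-\tilde x\|\big]}{\mathbb E\big[\|x-\tilde x\|\,\|z-\tilde x\|\big]},\tag{1.1}
$$

where $\tilde x$ is the stochastic proximal gradient step from $x$ and $z$ is a comparison point. Suppose $f$ is $L_f$-smooth and $\mu$-strongly convex, and $\sup\epsilon<\sqrt{\mu L_f}$. Then Theorem 3.12 and Proposition 3.13 of [1] give a linear rate up to an additive term, which is not shown to vanish.

We measure the error against the objective itself. Let $\Delta=F-\min F$, and let $\Delta_B$ be the same gap for a batch $B$ of $b$ samples. We require

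$$
\mathbb P\big(\ell\le\Delta_B+\delta\Delta\big)\ge1-\delta\qquad\text{for each fixed affine function }\ell\le\Delta.\tag{1.2}
$$

This condition is one-sided and involves no norm, and its exceptional event may depend on $\ell$. **It is enough for the optimal accelerated rates.**

1. Under quadratic growth with condition number $\kappa=L/\mu$, any fixed $\delta<1$ gives exact linear convergence, at $O(b+\sqrt{b\kappa})$ gradient evaluations per constant factor (Theorem 3.7). Here $\Delta$ in (1.2) may be replaced by a smaller convex reference function, which the method need not know. In this form the condition covers (1.1) with a uniform bound $\epsilon<L_f/2$ (Remark 2.13).
2. With no growth assumption, the rate is $O(\nu LR^2/N^2)$ if $b=\nu\,\mathrm{poly}(1/\delta)$ suffices in (1.2). The number of samples is $\nu\,\mathrm{polylog}(N/\nu)$ (Theorem 3.8).
3. Both gradient counts match the lower bounds, with no logarithmic loss. The condition in item 1 is necessary for SNAG to contract on a fixed batch (Section 4).

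**Earlier work.** Under interpolation alone, the optimal rate is $LR^2/N$, and order $\kappa$ samples are needed in the strongly convex case [26]. Faster rates are known under further structure.

- Under strong growth with constant $\rho$ and $g=0$, Vaswani, Bach and Schmidt [23] obtain the rate $\rho^2L_fR^2/N^2$. See [17] for the question of improving the dependence on $\rho$.
- Finite sums can be accelerated at a cost that depends on the number of terms [2, 13, 14].
- For least squares, Jain et al. [11] obtain complexity $\sqrt{\tilde\kappa\kappa}$ up to logarithms, where $\tilde\kappa$ is the statistical condition number; see also [15]. Varre and Flammarion [20] treat least squares without strong convexity. Chen, Ding and Fang [8] treat linear prediction with a smooth, strongly convex scalar loss.

The last group is closest to this paper. Our theorems apply to general convex losses with a proximal term. Example 2.10 gives a problem on which we obtain the $1/N^2$ rate, although it has infinitely many samples, no quadratic growth, and an arbitrarily large strong growth constant.

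For unstructured relative gradient errors, acceleration is known up to error of order $\kappa^{-1/4}$ [22], and constant errors rule out the classical rate for the methods considered in [21]. We avoid this obstruction by using convexity of the samples and evaluating each sample at many points. Sample reuse under interpolation is also studied in [18]. Thus our method is a modification of SNAG, and our $L$ is a smoothness constant of the samples. We make no claim about SNAG with a fresh sample at every step.

**Borrowed ideas.** The outer loop is a minibatch proximal point method [5, 25], analysed through the Moreau envelope as in [9]. Its shrinking parameter resembles recursive regularization [3]. Our central estimate, Theorem 3.4, adapts Gross's golfing scheme [10] from matrix recovery to affine minorants of convex functions. Relying on lower bounds alone follows Mendelson [16]. The inner solver is assembled from known parts, credited in Remark 3.3.

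## 2 In preparation

We work in $\mathbb R^d$ and write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. An inequality between functions is meant at every point. A *gradient evaluation* is one $\nabla f_\xi$ at one point. Subscripts on $O(\cdot)$ show what the hidden constant depends on.

In longer proofs, claims (a), (b), … are announced first and verified last. Circled numbers mark steps justified below the display.

### 2.1 Basic definitions

**Assumption 2.1** (interpolating convex losses). *Let $F=f+g$ with $f=\mathbb Ef_\xi$.*

(i) *Each $f_\xi$ is convex with $L$-Lipschitz gradient and depends measurably on $\xi$. Both $f_\xi(0)$ and $\nabla f_\xi(0)$ are integrable. The function $g$ is proper, closed and convex.*

(ii) *There is $x^*\in X^*:=\operatorname{argmin}F$ with $\nabla f_\xi(x^*)=\nabla f(x^*)$ almost surely.*

This assumption is in force throughout. For $g=0$, item (ii) says that the losses share a minimizer.

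**Definition 2.2** (gaps and blocks). *Put*

$$
\Delta_\xi(x)=(f_\xi+g)(x)-(f_\xi+g)(x^*),\qquad \Delta=\mathbb E\Delta_\xi=F-\min F.
$$

*A block $B$ of size $b$ consists of $b$ independent samples. We write $f_B$ and $\Delta_B$ for the averages over $B$, and $e_B=\nabla f-\nabla f_B$.*

Since $-\nabla f_\xi(x^*)\in\partial g(x^*)$, we have $\Delta_\xi\ge0$. Hence $\Delta_\xi(z)=0$ almost surely for each $z\in X^*$.

**Definition 2.3** (relative error of a block). *A reference function is a convex function $\Psi$ with $0\le\Psi\le\Delta$ that is either finite everywhere or equal to $\Delta$. For $\delta\in(0,1)$, condition $\mathrm{RE}(b,\delta,\Psi)$ holds if a block of size $b$ satisfies*

$$
\mathbb P\big(\ell\le\Delta_B+\delta\Psi\big)\ge1-\delta\qquad\text{for every affine }\ell\le\Psi.
$$

**Remark 2.4.** At $\delta=1$ the inequality $\ell\le\Delta_B+\delta\Psi$ holds automatically, even for $b=1$.

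### 2.2 Important inequalities

A convex $L$-smooth function $h$ satisfies the standard bounds

$$
\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2\le D_h(x,y)\le\tfrac L2\|x-y\|^2.\tag{2.1}
$$

Since $D_f(x,x^*)\le\Delta(x)$, interpolation gives

$$
\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\mathbb E\|\nabla f_\xi(x)-\nabla f(x^*)\|^2\le2L\Delta(x).\tag{2.2}
$$

**Lemma 2.5** (Moreau envelope). *Let $h\ge0$ be proper, closed and convex. Put $M_\lambda h(u)=\min_y\{h(y)+\frac1{2\lambda}\|y-u\|^2\}$, and let $x=\operatorname{prox}_{\lambda h}(u)$ be the minimizer.*

(i) *$M_\lambda h$ is convex, $\lambda M_\lambda h$ is nondecreasing in $\lambda$, and $\sqrt{2\lambda M_\lambda h}$ is $1$-Lipschitz.*

(ii) *The affine function $\ell(y)=h(x)+\langle u-x,y-x\rangle/\lambda$ satisfies $\ell\le h$ and*

$$
\ell(y)+\tfrac1{2\lambda}\|y-u\|^2=M_\lambda h(u)+\tfrac1{2\lambda}\|y-x\|^2 .
$$

*Proof.* Partial minimization preserves convexity. The rest of (i) follows from
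$$\sqrt{2\lambda M_\lambda h(u)}=\min_y\sqrt{2\lambda h(y)+\|y-u\|^2}.$$
For (ii), use $(u-x)/\lambda\in\partial h(x)$ and expand the square. □

The next statement is Fenchel's duality theorem [19, Theorem 31.1].

**Lemma 2.6** (sandwich). *Let $h_1,h_2$ be proper convex functions with $\operatorname{ri}\operatorname{dom}h_1\cap\operatorname{ri}\operatorname{dom}h_2\ne\emptyset$ and $h_1+h_2\ge0$. Then some affine $\ell$ satisfies $-h_1\le\ell\le h_2$.*

Plain stochastic steps turn a small envelope into a small gap.

**Lemma 2.7** (proximal stochastic gradient steps). *Let $\beta=1/(3L)$ and $v_0=u$. With independent samples, let $v_t=\operatorname{prox}_{\beta g}(v_{t-1}-\beta\nabla f_{\xi_t}(v_{t-1}))$ for $t=1,\dots,n$. Put $o=\frac1n\sum_{t=1}^nv_t$ and $s=n\beta$. Then*

$$
\mathbb E\Delta(o)\le2M_s\Delta(u),\qquad \tfrac1{2s}\mathbb E\|o-u\|^2\le8M_s\Delta(u).
$$

*Proof.* Let $z=\operatorname{prox}_{s\Delta}(u)$. Consider a step from $v$ to $v^+$, and put $e=\nabla f_\xi(v)-\nabla f(v)$. Optimality of $v^+$ and smoothness give

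$$
\begin{aligned}
\beta\langle\nabla f_\xi(v),v^+-z\rangle+\beta\big(g(v^+)-g(z)\big)&\le\tfrac12\big(\|v-z\|^2-\|v^+-z\|^2-\|v^+-v\|^2\big),\\
f(v^+)-f(z)&\le\langle\nabla f(v),v^+-z\rangle-D_f(z,v)+\tfrac L2\|v^+-v\|^2 .
\end{aligned}
$$

Add $\beta$ times the second line to the first, and use $-\beta\langle e,v^+-v\rangle-\frac13\|v^+-v\|^2\le\frac34\beta^2\|e\|^2$. Conditionally on $v$,

$$
\begin{aligned}
\beta\,\mathbb E\Delta(v^+)+\tfrac12\mathbb E\|v^+-z\|^2-\tfrac12\|v-z\|^2
&\le\beta\Delta(z)-\beta D_f(z,v)+\tfrac34\beta^2\mathbb E\|e\|^2\\
&\underset{①}{\le}2\beta\Delta(z).
\end{aligned}
$$

Step ① uses $\mathbb E\|e\|^2\le\mathbb E\|\nabla f_\xi(v)-\nabla f(x^*)\|^2\le4LD_f(z,v)+4L\Delta(z)$, which follows from (2.1) and (2.2).

Put $C_0=\frac12\|u-z\|^2+2s\Delta(z)\le2sM_s\Delta(u)$. Summing and using convexity gives $s\,\mathbb E\Delta(o)\le C_0$ and $\mathbb E\|o-z\|^2\le2C_0$. Since also $\|u-z\|^2\le2C_0$, we get $\mathbb E\|o-u\|^2\le8C_0$. □

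### 2.3 Discussion

**When does the relative error condition hold?** We begin with $\Psi=\Delta$. Here it is enough to test subgradient inequalities, one at a time.

**Lemma 2.8** (pointwise test). *Suppose that for each $x$ and each $p\in\partial F(x)$, with probability at least $1-\delta$,*

$$
\Delta(x)+\langle p,y-x\rangle-\Delta_B(y)\le\tfrac\delta2\big(\Delta(x)+\Delta(y)\big)\quad\text{for all }y\in\operatorname{dom}g.\tag{2.3}
$$

*Then $\mathrm{RE}(b,\delta,\Delta)$ holds.*

*Proof.* Let $\ell\le\Delta$ be affine. Let $x_k$ minimize $\Delta-(1-\frac\delta2)\ell+\frac1{2k}\|\cdot\|^2$, so that $p_k=(1-\frac\delta2)\nabla\ell-x_k/k\in\partial F(x_k)$. Since $\Delta(x_k)\ge\ell(x_k)$,

$$
(1-\tfrac\delta2)\Delta(x_k)+\langle p_k,y-x_k\rangle\ge(1-\tfrac\delta2)\ell(y)-\tfrac1{4k}\|y\|^2 .
$$

Apply (2.3) at $(x_k,p_k)$ and add $\frac\delta2\ell\le\frac\delta2\Delta$. This shows that the event $\ell\le\Delta_B+\delta\Delta+\frac1{4k}\|\cdot\|^2$ has probability at least $1-\delta$. These events decrease in $k$, and their intersection is the required event. □

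**Proposition 2.9** (two classes of problems).

(i) *Suppose that some matrix $H\succ0$ satisfies, on $\operatorname{dom}g$,*
$$\tfrac12\|x-x^*\|_H^2\le\Delta(x),\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|_{H^{-1}}^2\le2\tilde\kappa\Delta(x).$$
*Then $\mathrm{RE}(b,\delta,\Delta)$ holds whenever $b\ge100\tilde\kappa\delta^{-3}$.*

(ii) *Suppose that $\mathbb E\Delta_\xi(x)^2\le\Gamma\Delta(x)^2$ on $\operatorname{dom}g$. Let $d_0\ge1$ bound the rank of the covariance of $\nabla f_\xi(x)$ at every $x$; one can always take $d_0=d$. Then $\mathrm{RE}(b,\delta,\Delta)$ holds whenever $b\ge C\Gamma^2d_0\delta^{-6}$, where $C$ is an absolute constant.*

*Proof.* We check (2.3) in both cases.

**Proof of (i).** Since $p-e_B(x)\in\partial\Delta_B(x)$, the left side of (2.3) is at most
$$\Delta(x)-\Delta_B(x)+\langle e_B(x),y-x\rangle.$$
If $\Delta(x)=0$, then $x=x^*$ and this expression vanishes. Otherwise, for $t\in[0,1]$ put $x_t=x^*+t(x-x^*)$ and $\zeta_t=\|e_B(x_t)\|_{H^{-1}}/\sqrt{2\Delta(x)}$. Since $\Delta(x_t)\le\Delta(x)$, we have $\mathbb E\zeta_t^2\le\tilde\kappa/b$. Moreover,

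$$
\begin{aligned}
\Delta(x)-\Delta_B(x)&=\int_0^1\langle e_B(x_t),x-x^*\rangle\,dt\le2\Delta(x)\int_0^1\zeta_t\,dt,\\
\langle e_B(x),y-x\rangle&\le2\zeta_1\sqrt{\Delta(x)}\big(\sqrt{\Delta(x)}+\sqrt{\Delta(y)}\big)\le3\zeta_1\big(\Delta(x)+\Delta(y)\big).
\end{aligned}
$$

The variable $3\zeta_1+2\int_0^1\zeta_t\,dt$ has second moment at most $25\tilde\kappa/b$. So it exceeds $\delta/2$ with probability at most $100\tilde\kappa/(b\delta^2)\le\delta$.

**Proof of (ii).** We linearize at the fixed point $x$, as in [7], and truncate at zero, as in [5]. Let
$$\ell_\xi(y)=\Delta_\xi(x)+\langle p+\nabla f_\xi(x)-\nabla f(x),\,y-x\rangle.$$
Then $\max\{\ell_\xi,0\}\le\Delta_\xi$ and $\mathbb E\ell_\xi(y)=\Delta(x)+\langle p,y-x\rangle$.

The coefficients of $\ell_\xi$ lie almost surely in an affine space of dimension at most $d_0+1$. The events $\{\ell_\xi(y)>t\}$, indexed by $(y,t)$, are half-spaces there, so they have VC dimension at most $d_0+2$. Let $\zeta$ be the supremum of $|\mathbb P-\mathbb P_B|$ over these events, where $\mathbb P_B$ is the empirical measure. For a class of VC dimension $V$, such a supremum has mean $O(\sqrt{V/b})$ [24, Theorem 8.3.23]. Thus $\mathbb E\zeta=O(\sqrt{d_0/b})$.

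The left side of (2.3) is at most

$$
\int_0^\infty(\mathbb P-\mathbb P_B)\big(\ell_\xi(y)>t\big)\,dt\le\int_0^\infty\min\Big\{\zeta,\frac{\Gamma\Delta(y)^2}{t^2}\Big\}dt=2\sqrt{\Gamma\zeta}\,\Delta(y).
$$

For $C$ large enough, Markov's inequality gives $\zeta\le\delta^2/(16\Gamma)$ with probability at least $1-\delta$. □

For noiseless least squares, (i) holds with $H=\nabla^2f$ and the statistical condition number of [11]. Our method never uses $H$. In (ii) with $d_0=d$, the only hypothesis concerns the *values* of the losses.

**Example 2.10** (Huber regression). Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Let $\xi$ be uniform on the unit sphere, with $d\ge2$. Take $0\prec\Sigma\preceq I$, $g=0$ and $f_\xi(x)=h(\langle\Sigma^{1/2}\xi,x\rangle)$, so that $L=1$.

Fix $x\ne0$, and put $X=\langle\Sigma^{1/2}\xi,x\rangle$ and $\sigma^2=\mathbb EX^2$. We have $\mathbb EX^4\le3\sigma^4$ and $h(X)\le h(\sigma)\max\{1,X^2/\sigma^2\}$. Hence $\mathbb Eh(X)^2\le4h(\sigma)^2$. The Paley–Zygmund inequality gives $\mathbb Eh(X)\ge\frac3{16}h(\sigma/2)\ge\frac3{64}h(\sigma)$. So (ii) holds with an absolute $\Gamma$, and Theorem 3.8 gives the rate $O(dR^2/N^2)$ for every $\Sigma$.

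On the other hand, $f$ grows only linearly at infinity. Its Hessian tends to zero there while some sample Hessians do not, so no multiple of $\nabla^2f$ dominates them. At a small multiple of a bottom eigenvector of $\Sigma$,
$$\frac{\mathbb E\|\nabla f_\xi\|^2}{\|\nabla f\|^2}\ge\frac d{d+2}\cdot\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)},$$
so the strong growth constant can be arbitrarily large.

Euclidean error bounds lead to a quadratic reference function.

**Lemma 2.11** (quadratic reference function). *Let $\lambda>0$ and $\chi\in(0,1)$. Suppose that for every $u$,*
$$\mathbb P\big(2\lambda M_\lambda\Delta_B(u)\ge\chi\|u-x^*\|^2\big)\ge\chi.$$
*Then $\mathrm{RE}(b,1-\chi,\Psi)$ holds with $\Psi=\frac{\chi^2}{2\lambda}\|\cdot-x^*\|^2$.*

*Proof.* Translate so that $x^*=0$. First, $\Delta\ge\mathbb EM_\lambda\Delta_B\ge\Psi$, so $\Psi$ is a reference function.

Put $\delta=1-\chi$ and $\Psi_1=\frac1{2\delta\lambda}\|\cdot\|^2$. An affine $\ell\le\Psi_1$ with slope $u/\lambda$ satisfies $\ell(y)\le\frac1\lambda\langle u,y\rangle-\frac\delta{2\lambda}\|u\|^2$. Hence
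$$\Delta_B+\delta\Psi_1-\ell\ge M_\lambda\Delta_B(u)-\tfrac\chi{2\lambda}\|u\|^2,$$
and the right side is nonnegative with probability at least $1-\delta$. Now multiply by $\delta\chi^2\le1$, and use $\Psi=\delta\chi^2\Psi_1$ and $\Delta_B\ge0$. □

**Proposition 2.12** (first-moment gradient error). *Let $F$ be $\mu$-strongly convex and $\theta\in(0,1)$. Suppose that $\mathbb E\|e_B(x)\|\le\theta\|p\|$ whenever $p\in\partial F(x)$. Then Lemma 2.11 applies with $\lambda=1/\mu$ and $\chi=(1-\sqrt\theta)^2/4$.*

*Proof.* Let $x=\operatorname{prox}_{\lambda\Delta}(u)$, $\hat x=\operatorname{prox}_{\lambda\Delta_B}(u)$ and $p=(u-x)/\lambda$. Strong convexity gives $\|x-x^*\|\le\frac12\|u-x^*\|$, so $\|u-x\|\ge\frac12\|u-x^*\|$. Since $x=\operatorname{prox}_{\lambda\Delta_B}(u-\lambda e_B(x))$, we also have $\|x-\hat x\|\le\lambda\|e_B(x)\|$. By Markov's inequality, with probability at least $1-\sqrt\theta\ge\chi$,
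$$\sqrt{2\lambda M_\lambda\Delta_B(u)}\ge\|u-\hat x\|\ge(1-\sqrt\theta)\|u-x\|\ge\sqrt\chi\,\|u-x^*\|.\qquad\square$$

**Remark 2.13** (the error of [1]). Take $\tilde\nabla f=\nabla f_B$ and step size $1/L_f$. Suppose the numerator in (1.1) is at most $\epsilon$ times the denominator for all $x,z$. (In [1] this is required only along the trajectory.) Dividing by $\|z\|$ and letting $\|z\|\to\infty$ gives $\mathbb E\|e_B(x)\|\le\epsilon\,\mathbb E\|x-\tilde x\|$.

For $p\in\partial F(x)$, nonexpansiveness of the proximal map gives $L_f\|x-\tilde x\|\le\|p\|+\|e_B(x)\|$. So Proposition 2.12 applies with $\theta=\epsilon/(L_f-\epsilon)$ **whenever $0<\epsilon<L_f/2$**.

## 3 Stochastic accelerated proximal gradient algorithm on layered batches

Each epoch draws one batch, arranged in layers of decreasing weight. In the analysis, each layer corrects the error left by the preceding one.

**Definition 3.1** (layered batch). *Given $b,\delta,\lambda$, let $J$ be the smallest integer $J\ge2$ with $\delta^{J-1}\le b/(2L\lambda)$. For $j=1,\dots,J$, layer $j$ consists of $j$ blocks of size $b$. All blocks are independent.*

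*Number the $m=bJ(J+1)/2$ sampled losses $f_1,\dots,f_m$. Put $Z=\sum_{j=1}^Jj\delta^{j-1}$, and give each sample $i$ of layer $j$ the weight $\pi_i=\delta^{j-1}/(bZ)$. Define*
$$\hat f=\sum_i\pi_if_i,\qquad\hat\Delta=\sum_i\pi_i\Delta_i,\qquad S=\sum_i\sqrt{\pi_i}.$$

The weights sum to one and are at most $1/b$. Summing the series gives

$$
1\le Z\le(1-\delta)^{-2},\qquad\sqrt b\le S\le\sqrt b\,(1-\sqrt\delta)^{-2}.\tag{3.1}
$$

The bound on $S$ does not depend on $J$. This is why no logarithm appears in the final gradient counts.

**Definition 3.2** (accelerated epoch). *The input is a point $u$ and parameters $(b,\delta,\lambda,n,\eta)$, where $n$ is an integer with $1\le n\le\min\{b,3L\lambda\}$ and $\eta\in(0,1]$.*

(i) *Draw a layered batch, and put*
$$\omega_i=\frac1{2m}+\frac{\sqrt{\pi_i}}{2S},\qquad\bar L=4S^2L,\qquad g_u=g+\frac1{2\lambda}\|\cdot-u\|^2.$$

(ii) *From $u$, run the $n$ steps of Lemma 2.7, sampling from the batch with probabilities $\pi_i$. Call the result $o$. Set $x^1=\dots=x^m=o$, $v_0=u$ and $A_0=n/(3L)$.*

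(iii) *For $k=1,2,\dots$, put*
$$a_k=\min\Big\{\frac{A_{k-1}}{4m},\sqrt{\frac{A_{k-1}}{3\bar L}}\Big\},\qquad A_k=A_{k-1}+a_k,\qquad\tau_l=\frac{a_k}{A_k\omega_l}.$$
*Draw independent indices $i,j$ from $\omega$, and update*

$$
\begin{aligned}
y^i&=\tau_iv_{k-1}+(1-\tau_i)x^i,\\
G&=\frac{\pi_i}{\omega_i}\big(\nabla f_i(y^i)-\nabla f_i(x^i)\big)+\sum_l\pi_l\nabla f_l(x^l),\\
v_k&=\operatorname{prox}_{a_kg_u}(v_{k-1}-a_kG),\\
x^j&\leftarrow\tau_jv_k+(1-\tau_j)x^j .
\end{aligned}
$$

(iv) *Stop at the first $T$ with $A_T-A_0\ge6\lambda/\eta^2$. Put $w=\sum_{k=1}^Ta_kv_k/(A_T-A_0)$, and return $u^+=(u+w)/2$.*

**Remark 3.3.** Step (iii) is the sampled momentum method of Zhou et al. [27], with square-root sampling as in [4, 12] and an initial ramp as in [13]. We store the $m$ points $x^l$, their gradients, and the weighted sum of those gradients. One iteration then takes two gradient evaluations and one proximal map of $g$.

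### 3.1 Building up the convergence results

The central estimate says that a layered batch retains a fixed fraction of the Moreau envelope. Put

$$
c(\delta)=(1-\delta)^2\prod_{j\ge1}(1-\delta^j).
$$

This number is positive for every $\delta<1$. For $\delta\le1/2$ it is at least $1-2\delta-\frac{\delta}{1-\delta}\ge1-4\delta$.

**Theorem 3.4** (envelope of a layered batch). *Under $\mathrm{RE}(b,\delta,\Psi)$, every fixed $u$ satisfies*
$$c(\delta)\,M_\lambda\Psi(u)\le\mathbb EM_\lambda\hat\Delta(u)\le M_\lambda\Delta(u).$$

*Proof.* The upper bound follows from $\mathbb E\hat\Delta=\Delta$. For the lower bound, let $x=\operatorname{prox}_{\lambda\Psi}(u)$, and let $\ell_1\le\Psi$ be the affine function of Lemma 2.5(ii). Let $\mathcal F$ be the $\sigma$-algebra generated by the first $J-1$ layers. We use two claims.

(a) There is an event $E\in\mathcal F$ with $\mathbb P(E)\ge\prod_{j\ge1}(1-\delta^j)$ on which
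$$\ell_1\le\sum_{j<J}\delta^{j-1}\Delta_{B_j}+\delta^{J-1}\ell_J.$$
Here $B_j$ is a block of layer $j$, and $\ell_J\le\Psi$ is an $\mathcal F$-measurable affine function.

(b) Let $B$ be the union of the first two blocks of layer $J$. On $E$, the function $h=2\Delta_B-\ell_J+\frac Lb\|\cdot-x\|^2$ satisfies $\mathbb E[\min h\mid\mathcal F]\ge0$.

On $E$, for every $y\in\operatorname{dom}g$,

$$
\begin{aligned}
\ell_1(y)+\delta^{J-1}\min h
&\underset{\text{(a)}}{\le}\sum_{j<J}\delta^{j-1}\Delta_{B_j}(y)+\delta^{J-1}\Big(2\Delta_B(y)+\frac Lb\|y-x\|^2\Big)\\
&\underset{①}{\le}Z\hat\Delta(y)+\frac1{2\lambda}\|y-x\|^2 .
\end{aligned}
$$

Step ① uses the choice of $J$ and the nonnegativity of the unused blocks. Add $\frac1{2\lambda}\|y-u\|^2$ to both sides and apply Lemma 2.5(ii). The terms in $\|y-x\|^2$ cancel. Since $Z\ge1$, minimizing over $y$ gives
$$M_\lambda\Psi(u)+\delta^{J-1}\min h\le Z\,M_\lambda\hat\Delta(u).$$
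By (b), $\mathbb E[M_\lambda\hat\Delta(u)\mid\mathcal F]\ge M_\lambda\Psi(u)/Z$ on $E$. Off $E$ the envelope is nonnegative. The theorem now follows from (3.1) and the bound on $\mathbb P(E)$.

**Proof of (a).** Suppose an affine $\ell_j\le\Psi$ has been built from the layers before $j$. The $j$ blocks of layer $j$ are independent of it and of each other. So, with conditional probability at least $1-\delta^j$, one of them satisfies $\ell_j\le\Delta_{B_j}+\delta\Psi$. Take the first such block.

Apply Lemma 2.6 to $\Delta_{B_j}-\ell_j$ and $\delta\Psi$. Their domains are equal, or the second is $\mathbb R^d$. We obtain an affine $\ell_{j+1}$ with
$$\ell_{j+1}\le\Psi,\qquad\ell_j\le\Delta_{B_j}+\delta\ell_{j+1}.$$
These inequalities need only be tested on countable dense subsets of the relative interiors of the domains. The admissible coefficient vectors therefore form a measurable closed convex set, and its element of least norm is a measurable choice. Let $E$ be the event that layers $1,\dots,J-1$ all succeed, and chain the inequalities.

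**Proof of (b).** Condition on $\mathcal F$, and let $z$ minimize $2\Delta-\ell_J+\frac Lb\|\cdot-x\|^2$. The function $h$ is $(2L/b)$-strongly convex, and $-2e_B(z)\in\partial h(z)$. Hence
$$\min h\ge h(z)-\frac bL\|e_B(z)\|^2.$$
As $B$ has $2b$ samples, (2.2) bounds the conditional mean of $\|e_B(z)\|^2$ by $L\Delta(z)/b$. Therefore
$$\mathbb E[\min h\mid\mathcal F]\ge2\Delta(z)-\ell_J(z)-\Delta(z)\ge0,$$
because $\ell_J\le\Psi\le\Delta$. □

Next we show that the epoch approximates the proximal point of its batch.

**Lemma 3.5** (accuracy and cost of an epoch). *Condition on the batch, and let $\hat x=\operatorname{prox}_{\lambda\hat\Delta}(u)$. Then*
$$\mathbb E\|w-\hat x\|^2\le2\eta^2\lambda M_\lambda\hat\Delta(u).$$
*The numbers of gradient evaluations and proximal maps are $O\big(m\log(2m/n)+S\sqrt{L\lambda}/\eta\big)$.*

*Proof.* Translate so that $\hat x=0$. Put $h_l=D_{f_l}(\cdot,0)\ge0$, and let $W_k=\sum_l\pi_lh_l(x^l)$ after iteration $k$.

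Fix $k$ and condition on the past. Write $v=v_{k-1}$, $v^+=v_k$ and $a=a_k$, and let $x^l$ denote the stored points before the update. For every $l$, define $y^l=\tau_lv+(1-\tau_l)x^l$. Put

$$
\bar G=\sum_l\pi_l\nabla h_l(y^l),\qquad e=G-\nabla\hat f(0)-\bar G,\qquad V=\sum_l\pi_l\omega_lD_{f_l}(x^l,y^l).
$$

The parameters satisfy $\tau_l\le\frac12$, $L\pi_l\le\bar L\omega_l^2$ and $3\bar La^2\le A_k$. Write $\mathbb E_j$ for the expectation over the second index only. We use three claims.

(a) $A_k\mathbb E_jW_k\le A_{k-1}W_{k-1}-\frac{A_k}2V+a\langle\bar G,v^+\rangle+\frac16\|v^+-v\|^2$.

(b) $a\langle\bar G+e,v^+\rangle+\frac a\lambda\|v^+\|^2\le\frac12\big(\|v\|^2-\|v^+\|^2-\|v^+-v\|^2\big)$.

(c) $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le2\bar LV$.

Let $\Phi_k=A_kW_k+\frac12\|v_k\|^2$. Adding (a) and (b), and using $\mathbb E\langle e,v\rangle=0$, gives

$$
\begin{aligned}
\mathbb E\Big[\Phi_k+\frac a\lambda\|v^+\|^2\Big]-\Phi_{k-1}
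&\le-\frac{A_k}2V+\mathbb E\Big[-a\langle e,v^+-v\rangle-\frac13\|v^+-v\|^2\Big]\\
&\le-\frac{A_k}2V+\frac34a^2\mathbb E\|e\|^2\underset{\text{(c)}}{\le}0 .
\end{aligned}
$$

Summing over $k$ and using convexity yields
$$\mathbb E\|w\|^2\le\frac{\lambda\,\mathbb E\Phi_0}{A_T-A_0}\le\frac{\eta^2}6\,\mathbb E\Phi_0.$$

Since $0$ minimizes the nonnegative function $P=\hat\Delta+\frac1{2\lambda}\|\cdot-u\|^2$, we have $W_0=D_{\hat f}(o,0)\le P(o)-P(0)\le P(o)$. The weighted batch satisfies Assumption 2.1, and $A_0\le\lambda$. So Lemmas 2.7 and 2.5(i) give
$$A_0\mathbb EW_0\le10A_0M_{A_0}\hat\Delta(u)\le10\lambda M_\lambda\hat\Delta(u).$$
Also $\frac12\|u\|^2\le\lambda M_\lambda\hat\Delta(u)$. Hence $\mathbb E\Phi_0\le11\lambda M_\lambda\hat\Delta(u)$, which proves the accuracy bound.

For the cost, initialization takes $n+m$ gradient evaluations. While $A_{k-1}\le16m^2/(3\bar L)$, the sequence $A_k$ grows by the factor $1+1/(4m)$. This threshold is at most $(2m/n)^2A_0$, because $S^2\ge b\ge n$. So the first phase lasts $O(m\log(2m/n))$ iterations.

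Afterwards $t_k=3\bar LA_k$ obeys $t_k=t_{k-1}+\sqrt{t_{k-1}}$ with $t_{k-1}\ge1$. Thus $\sqrt{t_k}$ gains at least $1/3$ per iteration. The epoch has stopped once $A_k\ge7\lambda/\eta^2$, so the second phase lasts $O(S\sqrt{L\lambda}/\eta)$ iterations.

**Proof of (a).** Combine
$$h_l(y^l)=h_l(x^l)-D_{f_l}(x^l,y^l)-\langle\nabla h_l(y^l),x^l-y^l\rangle\quad\text{and}\quad h_l(y^l)\le\langle\nabla h_l(y^l),y^l\rangle$$
with weights $1-\tau_l$ and $\tau_l$. Smoothness then gives

$$
h_l\big(y^l+\tau_l(v^+-v)\big)\le(1-\tau_l)\big(h_l(x^l)-D_{f_l}(x^l,y^l)\big)+\tau_l\langle\nabla h_l(y^l),v^+\rangle+\frac{L\tau_l^2}2\|v^+-v\|^2 .
$$

The argument on the left replaces $x^l$ with probability $\omega_l$, independently of $v^+$. Otherwise $x^l$ is unchanged. Average these two cases and sum with weights $A_k\pi_l$. The claim follows from $\omega_l\tau_l=a/A_k$, $\tau_l\le\frac12$ and $\sum_lL\pi_l/\omega_l\le\bar L\le A_k/(3a^2)$.

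**Proof of (b).** We have $(v-v^+)/a-G\in\partial g_u(v^+)$ and $-\nabla\hat f(0)\in\partial g_u(0)$. The operator $\partial g_u$ is $(1/\lambda)$-strongly monotone. Pair the difference with $av^+$ and expand $\langle v-v^+,v^+\rangle$.

**Proof of (c).** The mean of $G$ is $\sum_l\pi_l\nabla f_l(y^l)=\bar G+\nabla\hat f(0)$. By (2.1), its variance is at most $\sum_l(\pi_l^2/\omega_l)\,2LD_{f_l}(x^l,y^l)\le2\bar LV$. □

The two results combine into two descent inequalities. The second one halves the envelope parameter at almost no loss, which will replace strong convexity.

**Lemma 3.6** (descent over one epoch). *Assume $\mathrm{RE}(b,\delta,\Psi)$, and write $c=c(\delta)$.*

(i) *If $\Psi\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$, $\lambda\ge1/\mu$ and $\eta=c/8$, then*
$$\mathbb E\operatorname{dist}(u^+,X^*)^2\le(1-c/16)^2\operatorname{dist}(u,X^*)^2.$$

(ii) *If $\Psi=\Delta$ and $\eta=\delta\le1/2$, then*
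$$\mathbb EM_\lambda\Delta(u^+)\le\exp(6\delta)\,M_{2\lambda}\Delta(u).$$

*Proof.* Let $\bar u=(u+\hat x)/2$. For fixed $z\in\operatorname{dom}g$, Lemma 2.5(ii) applied to $\hat\Delta$ and Theorem 3.4 give

$$
\tfrac1{2\lambda}\mathbb E\|\hat x-z\|^2\le\Delta(z)+\tfrac1{2\lambda}\|u-z\|^2-c\,M_\lambda\Psi(u).\tag{3.2}
$$

Lemma 3.5 and the upper bound in Theorem 3.4 give

$$
\mathbb E\|u^+-\bar u\|^2\le\tfrac12\eta^2\lambda M_\lambda\Delta(u).\tag{3.3}
$$

**Proof of (i).** Let $z$ be the projection of $u$ onto $X^*$, and put $r=\|u-z\|$. Then $\lambda M_\lambda\Delta(u)\le r^2/2$, and
$$\lambda M_\lambda\Psi(u)\ge\tfrac12\min_y\big\{\operatorname{dist}(y,X^*)^2+\|y-u\|^2\big\}\ge r^2/4.$$
By (3.2) and convexity, $\mathbb E\|\bar u-z\|^2\le(1-c/4)r^2$. Minkowski's inequality and (3.3) now give
$$\big(\mathbb E\|u^+-z\|^2\big)^{1/2}\le(1-c/8+\eta/2)\,r=(1-c/16)\,r.$$

**Proof of (ii).** Take $z=\operatorname{prox}_{2\lambda\Delta}(u)$. By (3.2),
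$$\mathbb EM_\lambda\Delta(\hat x)\le\Delta(z)+\tfrac1{2\lambda}\mathbb E\|\hat x-z\|^2\le2M_{2\lambda}\Delta(u)-c\,M_\lambda\Delta(u).$$
Therefore
$$\mathbb EM_\lambda\Delta(\bar u)\underset{①}{\le}M_{2\lambda}\Delta(u)+\tfrac{1-c}2M_\lambda\Delta(u)\underset{②}{\le}(1+4\delta)M_{2\lambda}\Delta(u).$$
Step ① is convexity of the envelope. Step ② uses $M_\lambda\Delta\le2M_{2\lambda}\Delta$ and $c\ge1-4\delta$.

By (3.3), $\frac1{2\lambda}\mathbb E\|u^+-\bar u\|^2\le\delta^2M_{2\lambda}\Delta(u)$. The Lipschitz property in Lemma 2.5(i) and Minkowski's inequality then give
$$\mathbb EM_\lambda\Delta(u^+)\le\big(\sqrt{1+4\delta}+\delta\big)^2M_{2\lambda}\Delta(u)\le\exp(6\delta)\,M_{2\lambda}\Delta(u).\qquad\square$$

### 3.2 Error schedules and their rates

Let $u_k$ be the output of an epoch started at $u_{k-1}$ with a fresh batch, and let $R=\operatorname{dist}(u_0,X^*)$. A constant error level gives the linear rate.

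**Theorem 3.7** (accelerated linear convergence for every error below one). *Suppose $\mathrm{RE}(b,\delta,\Psi)$ holds for some $\delta<1$ and some reference function $\Psi\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$, with $\mu>0$. Put $\kappa=L/\mu$. Run all epochs with*
$$\lambda=\max\{1/\mu,\ b/L\},\qquad n=b,\qquad\eta=c(\delta)/8.$$
*Then*
$$\mathbb E\operatorname{dist}(u_k,X^*)^2\le\big(1-c(\delta)/16\big)^{2k}R^2.$$
*Each epoch draws $O_\delta(b\log^2(2+\kappa/b))$ samples and uses $O_\delta(b+\sqrt{b\kappa})$ gradient evaluations and proximal maps. One step of Lemma 2.7 from $u_k$ gives a point whose expected gap is at most $3L$ times the displayed bound.*

*Proof.* Iterate Lemma 3.6(i). For the cost, put $Q=L\lambda/b=\max\{\kappa/b,1\}$. Then $J=O_\delta(\log2Q)$ and $m=O_\delta(b\log^22Q)$. By Lemma 3.5 and (3.1), an epoch costs
$$O_\delta\big(b\log^32Q+b\sqrt Q\big)=O_\delta\big(b\sqrt Q\big).$$
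The last claim follows from $2M_{1/(3L)}\Delta\le3L\operatorname{dist}(\cdot,X^*)^2$. □

Without growth, we use summable error levels and halve $\lambda$ at each epoch.

**Theorem 3.8** (accelerated convergence without growth). *Let $\nu,q\ge1$ be integers. Suppose $\mathrm{RE}(b,\delta,\Delta)$ holds whenever $\delta\le1/10$ and $b\ge\nu\delta^{-q}$. Fix $K\ge1$, and run epochs $k=1,\dots,K$ with*
$$\delta_k=\eta_k=\frac1{10k^2},\qquad b_k=\nu\delta_k^{-q},\qquad\lambda_k=\frac{2^{K-k}\nu}{3L},\qquad n=\nu.$$
*Let $x_{\rm out}$ be the result of $\nu$ steps of Lemma 2.7 from $u_K$. Then*

$$
\mathbb EF(x_{\rm out})-\min F\le\min_z\Big\{6\Delta(z)+\frac{9L}{2^K\nu}\|z-u_0\|^2\Big\}\le\frac{9LR^2}{2^K\nu}.
$$

*The method draws $O_q(\nu K^{2q+3})$ samples and uses at most $C_q\nu2^{K/2}$ gradient evaluations and proximal maps, where $C_q$ depends only on $q$. In particular, any budget of $N\ge2C_q\nu$ gradient evaluations gives*

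$$
\mathbb EF(x_{\rm out})-\min F=O_q\Big(\frac{\nu LR^2}{N^2}\Big).
$$

*Proof.* Put $\lambda_0=2^K\nu/(3L)$. Lemma 3.6(ii) gives
$$\mathbb EM_{\lambda_k}\Delta(u_k)\le\exp(6\delta_k)\,\mathbb EM_{\lambda_{k-1}}\Delta(u_{k-1}),$$
and $\sum_k6\delta_k\le\pi^2/10<1$. Since $\lambda_K=\nu/(3L)$, Lemma 2.7 yields
$$\mathbb E\Delta(x_{\rm out})\le2\,\mathbb EM_{\lambda_K}\Delta(u_K)\le6M_{\lambda_0}\Delta(u_0).$$
This is the first claim.

Epoch $k$ has at most $K+1$ layers, so its batch has size $O_q(\nu K^{2q+2})$. Summing over $k$ gives the sample count. By Lemma 3.5 and (3.1), the total cost is

$$
O_q\Big(\nu K^{2q+4}+\sum_{k=1}^K\frac{\sqrt{b_kL\lambda_k}}{\delta_k}\Big)
=O_q\Big(\nu K^{2q+4}+\nu2^{K/2}\sum_{k\ge1}k^{q+2}2^{-k/2}\Big)=O_q\big(\nu2^{K/2}\big).
$$

For a budget $N$, choose the largest $K$ with $C_q\nu2^{K/2}\le N$. □

By Proposition 2.9, the theorem applies with $\nu=O(1+\tilde\kappa)$ in the first class and with $\nu=O(\Gamma^2d_0)$ in the second. The method needs $L$, $\nu$ and $q$, but not $R$.

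## 4 Interpolation alone is not sufficient, and the rates are sharp

### 4.1 The lower bound

A *linear-span method* starts at $0$ and takes every query point, and its output, in the span of the gradients already computed. It may choose the queried loss adaptively and at random. For $g=0$ and $u_0=0$, our methods are of this type.

The following instance is due to Lan and Zhou [14]. We include the argument to verify that it meets our hypotheses.

**Proposition 4.1** (matching lower bounds). *Let $n,N\ge1$ be integers and $\kappa=L/\mu\ge4n$. There is a $\mu$-strongly convex problem with $g=0$ that satisfies Assumption 2.1 and the hypothesis of Proposition 2.9(i) with $\tilde\kappa=n$, on which the output $x$ of every linear-span method with $N$ gradient evaluations satisfies*
$$\mathbb E\|x-x^*\|^2\ge\tfrac12\exp\big(-8N/\sqrt{n\kappa}\big)R^2.$$
*If $N\ge n$ and $\kappa=64N^2/n$, then $\mathbb E\Delta(x)\ge nLR^2/(700N^2)$.*

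*Proof.* Put $Q=\kappa/n$ and $\varrho=(\sqrt Q-1)/(\sqrt Q+1)$. Let $U$ be the tridiagonal matrix of order $2N$ with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\varrho)$. Then $0\preceq U\preceq4I$. Substitution shows that
$$h(y)=\frac{\mu(Q-1)}8\big(\langle y,Uy\rangle-2y_1\big)+\frac\mu2\|y\|^2$$
is minimized at $(\varrho,\varrho^2,\dots,\varrho^{2N})$.

On $(\mathbb R^{2N})^n$, take $f_i(x)=n\,h(x^{(i)})$ with $i$ uniform. These losses are $L$-smooth and have a common minimizer, and their mean is $\mu$-strongly convex. With $H=\nabla^2f$ we have $\Delta=\frac12\|\cdot-x^*\|_H^2$ and $\mathbb E\|\nabla f_i\|_{H^{-1}}^2=2n\Delta$.

Suppose $f_i$ is queried $N_i$ times. By tridiagonality, the output component $x^{(i)}$ is supported on its first $N_i\le N$ coordinates. Its squared error is therefore at least $\frac12\varrho^{2N_i}R^2/n$. Sum over $i$, and use Jensen's inequality with $\sum_iN_i\le N$ and $\ln(1/\varrho)\le4/\sqrt Q$. This proves the first claim. The second follows from $\Delta\ge\frac\mu2\|\cdot-x^*\|^2$. □

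This instance satisfies the hypothesis of Theorem 3.8 with $\nu=100n$ and $q=3$. It satisfies that of Theorem 3.7 with $b=800n$ and $\delta=1/2$. So the orders $\nu LR^2/N^2$ and $\sqrt{b\kappa}$ cannot be improved by linear-span methods.

Taking $\kappa=4n$ shows that interpolation alone requires order $\kappa$ gradient evaluations. By Remark 2.4, Theorem 3.7 therefore fails at $\delta=1$.

### 4.2 The error condition is necessary on a fixed batch

Consider the SNAG recursion of [1] with $\mu=0$, run on a single block $B$ of size $b$. This is FISTA [6] applied to $f_B+g$. Starting from $x_0=v_0=u$, with $\alpha_1=1$ and $\alpha_t\in(0,1)$ given by $\alpha_t^2=(1-\alpha_t)\alpha_{t-1}^2$ for $t\ge2$, it computes

$$
y_t=\alpha_tv_{t-1}+(1-\alpha_t)x_{t-1},\quad x_t=\operatorname{prox}_{g/L}\big(y_t-\tfrac1L\nabla f_B(y_t)\big),\quad v_t=x_{t-1}+\frac{x_t-x_{t-1}}{\alpha_t}.
$$

Let the output $w$ be any point in the convex hull of $v_0,\dots,v_T$. This includes $x_T$ and all averages of the iterates.

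**Proposition 4.2** (necessity). *Suppose $X^*=\{x^*\}$. Suppose that for some $\theta\in(0,1)$ and every starting point $u$,*
$$\mathbb E\|w-x^*\|\le(1-\theta)\|u-x^*\|.$$
*Put $\chi=\theta^2/16$. Then $\mathrm{RE}(b,1-\chi,\Psi)$ holds with $\Psi=\frac{\chi^2L}{2T^2}\|\cdot-x^*\|^2$.*

*Proof.* Let $\lambda=T^2/L$ and $z=\operatorname{prox}_{\lambda\Delta_B}(u)$. The proximal gradient inequality [6, Lemma 2.3] states that for every $z'$,
$$\Delta_B(x_t)+\tfrac L2\|x_t-z'\|^2\le\Delta_B(z')+\tfrac L2\|y_t-z'\|^2.$$
Apply it at $z'=\alpha_tz+(1-\alpha_t)x_{t-1}$, use convexity, divide by $L\alpha_t^2$, and telescope. This gives
$$\frac{\Delta_B(x_t)-\Delta_B(z)}{L\alpha_t^2}+\frac12\|v_t-z\|^2\le\frac12\|u-z\|^2.$$
Since $1/\alpha_t\le t$ and $\Delta_B\ge0$, we obtain $\|v_t-z\|^2\le2\lambda M_\lambda\Delta_B(u)$ for $0\le t\le T$.

For $u\ne x^*$, put $\zeta=\sqrt{2\lambda M_\lambda\Delta_B(u)}/\|u-x^*\|\in[0,1]$. Then $\|w-u\|\le2\zeta\|u-x^*\|$. The hypothesis forces $\mathbb E\zeta\ge\theta/2$, and hence $\mathbb P(\zeta\ge\theta/4)\ge\theta/4\ge\chi$. Lemma 2.11 finishes the proof. □

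Thus any assumption under which fixed-batch SNAG contracts in $T$ steps implies the hypothesis of Theorem 3.7, with $\kappa=O_\theta(T^2)$. Where that recursion spends $bT$ gradient evaluations per contraction, the layered method spends $O_\theta(b+\sqrt b\,T)$.
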